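\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Sil}{\mathcal{S}}
\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vv}{\bm{v}}
\newcommand{\gh}{\widehat{\bm{g}}}
\newcommand{\gt}{\widetilde{\bm{g}}}
\newcommand{\thr}{e_{\mathrm{th},k}}

\title{A Short Convergence Proof for Predictive Gradient Compression
in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
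This paper gives a short proof of the convergence theorem of Edin, Chen,
Kieffer, and Johansson for distributed gradient descent with predicted
gradients and event-triggered residual transmission. The original argument
bounds the moments of the reconstructed gradient in two lemmas and then invokes
a general theorem on stochastic gradient methods. We instead estimate one
quantity, \textit{the mean square distance between the step taken and the exact
gradient step with step size $1/L$}, where $L$ is the smoothness constant. This
estimate takes three lines and leads directly to the same bound, with the same
constants, without any external convergence result. It also permits larger step
sizes and removes the per-agent threshold coefficients from the bound.
\end{abstract}

\section{Introduction}

When several agents train a model together, sending gradients to the parameter
server (PS) can cost more than computing them. Consecutive gradients are often
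similar, so much of each message can be inferred from earlier ones. This
redundancy has been used to compress gradient differences \cite{diana,ef21}, to
skip uninformative messages \cite{lag}, and to code model updates predictively
\cite{yue}. A recent classification of such schemes is given in \cite{edin26}.

Edin, Chen, Kieffer, and Johansson \cite{edin} combine a least-square (LS)
predictor with a transmission threshold. Small prediction residuals are
withheld, which creates bias, and large ones are randomly compressed, which
creates noise. Their main result \cite[Theorem~IV.3]{edin} states that, for
smooth and strongly convex losses, the expected optimality gap decreases
linearly to an explicit floor. Its proof establishes a two-sided first moment
bound and a variance bound, and passes them to a theorem of Bottou, Curtis, and
Nocedal \cite[Theorem~4.6]{bottou}.

In this work, we replace these three results by one calculation. We regard each
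update as an approximation of the exact gradient step with step size $1/L$, and
bound its mean square error. The step size condition is precisely what makes
this bound small enough. The two devices involved are known: the completed-square
form of the descent inequality appears in Friedlander and Schmidt
\cite{friedlander}, and the effect of scaling on a biased random compressor was
computed by Condat, Yi, and Richt\'arik \cite{efbv}. Our contribution is to show
that together they give the whole theorem of \cite{edin}, under weaker
conditions. We prove everything that we use.

\subsubsection*{Notation}
Bold symbols are vectors in $\reals^d$, with Euclidean norm $\norm{\cdot}$ and
scalar product $\langle\cdot,\cdot\rangle$. We write $[K]=\{1,\ldots,K\}$. The
symbol $\E_\tau$ denotes expectation conditioned on all compressor outputs
before iteration $\tau$.

\section{System Model}

We work in the setting of \cite{edin}. There are $K$ agents, agent $k$ holds a
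differentiable loss $f_k:\reals^d\to\reals$, and the aim is to minimize
$f=\sum_{k=1}^K f_k$. In iteration $\tau\geq1$, the local and global gradients
at the current model $\vx\ts{\tau}$ are
\begin{equation*}
\vg_k\ts{\tau}=\nabla f_k(\vx\ts{\tau}),\qquad
\vg\ts{\tau}=\sum_{k=1}^K\vg_k\ts{\tau}.
\end{equation*}
The PS only has a reconstruction $\gt_k\ts{\tau}$ of each local gradient.
Starting from a fixed point $\vx\ts{1}$, it computes
\begin{equation}\label{eq:update}
\vx\ts{\tau+1}=\vx\ts{\tau}-\gamma\gt\ts{\tau},\qquad
\gt\ts{\tau}=\sum_{k=1}^K\gt_k\ts{\tau},
\end{equation}
with a constant step size $\gamma>0$.

\section{The Predictive Coding Scheme}

This section recalls how \cite[Algorithm~1]{edin} forms the reconstructions,
and reviews the tools available for analyzing it.

\subsection{Least Square Prediction}

Agent $k$ and the PS both store the last $s$ reconstructions
$\gt_k\ts{\tau-1},\ldots,\gt_k\ts{\tau-s}$, with a fixed initialization. The
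prediction $\gh_k\ts{\tau}$ is the orthogonal projection of $\vg_k\ts{\tau}$
onto their span. Its $s$ coefficients are sent to the PS and, as in the analysis
of \cite{edin}, arrive without distortion. The residual
$\ve_k\ts{\tau}=\vg_k\ts{\tau}-\gh_k\ts{\tau}$ of this projection satisfies
$\norm{\ve_k\ts{\tau}}\leq\norm{\vg_k\ts{\tau}}$.

\subsection{Event-Triggered Transmission}

Each agent has a threshold $\thr\ts{\tau}\geq0$, which may depend on the past.
The agents in
\begin{equation*}
\Sil\ts{\tau}=\big\{k\in[K]:\norm{\ve_k\ts{\tau}}\leq\thr\ts{\tau}\big\}
\end{equation*}
withhold their residuals, and the PS uses $\gt_k\ts{\tau}=\gh_k\ts{\tau}$. Every
other agent sends $\QQ(\ve_k\ts{\tau})$, and the PS uses
$\gt_k\ts{\tau}=\gh_k\ts{\tau}+\QQ(\ve_k\ts{\tau})$. With the compression noise
$\vn_k\ts{\tau}=\ve_k\ts{\tau}-\QQ(\ve_k\ts{\tau})$, these rules read
\begin{equation}\label{eq:recon}
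\gt\ts{\tau}=\vg\ts{\tau}-\sum_{k\in\Sil\ts{\tau}}\ve_k\ts{\tau}
-\sum_{k\notin\Sil\ts{\tau}}\vn_k\ts{\tau}.
\end{equation}
The compressor $\QQ$ is of the following type.

\begin{definition}[Unbiased Compressor]
A random map $\QQ:\reals^d\to\reals^d$ is unbiased with parameter $\alpha\geq1$
if, for every $\vv\in\reals^d$,
\begin{equation}\label{eq:Q}
\E\{\QQ(\vv)\}=\vv,\quad
\E\{\norm{\vv-\QQ(\vv)}^2\}\leq(\alpha-1)\norm{\vv}^2.
\end{equation}
\end{definition}

Given the first condition, the second is equivalent to
$\E\{\norm{\QQ(\vv)}^2\}\leq\alpha\norm{\vv}^2$, the form used in \cite{edin}.
Each call to $\QQ$ uses fresh randomness. In particular, the agents compress
independently, as in \cite[Appendix~B]{edin}.

\subsection{Comparison to Existing Analyses}

The theorem of \cite{bottou} on which \cite{edin} relies needs three inputs: a
lower bound on $\langle\vg\ts{\tau},\E_\tau\{\gt\ts{\tau}\}\rangle$, an upper
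bound on $\norm{\E_\tau\{\gt\ts{\tau}\}}$, and a variance bound. The more
general framework of \cite{zoo} also treats the scalar product separately from
the second moment. In both, the bias has to be estimated twice, once for the
direction of the step and once for its length.

Ajalloeian and Stich \cite{ajalloeian} estimate the bias only once, but measure
the noise relative to the biased mean. In the notation of
Section~\ref{sec:conv}, the direct conversion to their model gives the step size
limit $(1-b)^2/(L(KB^2P+(1-b)^2))$. This misses part of the range in \cite{edin}
when $b>0$ and $KB^2P>3$.

Our argument is closer to the analysis of gradient descent with errors at step
size $1/L$ \cite[Lemma~2.1]{friedlander}, or with contractive compressors
\cite{beznosikov}. We apply it to the scaled vector $\gamma L\gt\ts{\tau}$. The
estimate \eqref{eq:key} below is the scaling computation of
\cite[Propositions~1 and~2]{efbv}, carried out for \eqref{eq:recon} and with an
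additive noise term. Our largest admissible value of $\gamma L$ is the optimal
scaling factor found there.

\section{Convergence Analysis of the Scheme}\label{sec:conv}

\subsection{Assumptions and Standard Bounds}

Fix a horizon $t\geq1$. The constants below appear in a bound on an expectation,
so they are deterministic. Inequalities involving the iterates are required to
hold almost surely for each $\tau\in[t-1]$.

\begin{assumption}[Threshold Size]\label{as:thr}
For some $b\in[0,1)$,
\begin{equation*}
\sum_{k=1}^K\thr\ts{\tau}\leq b\norm{\vg\ts{\tau}}.
\end{equation*}
\end{assumption}

\begin{assumption}[Gradient Dissimilarity]\label{as:dis}
For some $G\geq0$ and $B\geq1$,
\begin{equation*}
\sum_{k=1}^K\norm{\vg_k\ts{\tau}}^2\leq K\big(G^2+B^2\norm{\vg\ts{\tau}}^2\big).
\end{equation*}
\end{assumption}

The accuracy of the predictor enters through a constant $\bar\alpha\geq1$ such
that
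\begin{equation}\label{eq:alpha}
(\alpha-1)\norm{\ve_k\ts{\tau}}^2\leq(\bar\alpha-1)\norm{\vg_k\ts{\tau}}^2,
\quad k\in[K].
\end{equation}
The choice $\bar\alpha=\alpha$ is always valid. Assumption~\ref{as:thr} and
\eqref{eq:alpha} are the conditions $b\geq\max_\tau b\ts{\tau}$ and
$\bar\alpha\geq\max_\tau\bar\alpha\ts{\tau}$ of \cite{edin}, written without
ratios. There, $b<1$ is forced by the step size condition.

\begin{assumption}[Smoothness and Strong Convexity]\label{as:f}
There are $L,\mu>0$ such that, for all $\vx,\vy\in\reals^d$,
\begin{gather*}
\norm{\nabla f(\vy)-\nabla f(\vx)}\leq L\norm{\vy-\vx},\\
f(\vy)\geq f(\vx)+\langle\nabla f(\vx),\vy-\vx\rangle
+\tfrac{\mu}{2}\norm{\vy-\vx}^2.
\end{gather*}
\end{assumption}

In \cite{edin}, these properties are imposed on every $f_k$, which gives
Assumption~\ref{as:f} with $L=\sum_kL_k$ and $\mu=\sum_k\mu_k$.\footnote{The
Lipschitz condition in \cite{edin} is printed with $\norm{\vy-\vx}^2$ on the
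right. We treat the square as a misprint, since it would force a constant
gradient and contradict strong convexity.}
Let $f^*=\min_{\vx}f(\vx)$. We use the assumption only through $\mu\leq L$, the
descent inequality
\begin{multline}\label{eq:descent}
2L\big(f(\vy)-f(\vx)\big)\\
\leq\norm{\nabla f(\vx)+L(\vy-\vx)}^2-\norm{\nabla f(\vx)}^2,
\end{multline}
and the Polyak--{\L}ojasiewicz inequality \cite{polyak,karimi}
\begin{equation}\label{eq:pl}
\norm{\nabla f(\vx)}^2\geq2\mu\big(f(\vx)-f^*\big).
\end{equation}
These textbook facts also underlie \cite[Theorem~4.6]{bottou}. They are verified
in the Appendix.

\subsection{Convergence Theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:thr}--\ref{as:f} hold, let $\bar\alpha$ satisfy
\eqref{eq:alpha}, and let $P\geq\bar\alpha-1$ be a constant. If
\begin{equation}\label{eq:step}
0<\gamma L\leq\min\left\{1,\ \frac{1-b}{KB^2P+(1-b)^2}\right\},
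\end{equation}
then the iterates \eqref{eq:update} satisfy
\begin{multline}\label{eq:main}
\E\{f(\vx\ts{t})-f^*\}\\
\leq F+\big(1-\mu\gamma(1-b)\big)^{t-1}\big(f(\vx\ts{1})-f^*-F\big),
\end{multline}
where
\begin{equation*}
F=\frac{\gamma LKG^2P}{2\mu(1-b)}.
\end{equation*}
\end{theorem}

\begin{proof}
Put $h=\gamma L\leq1$ and $\theta=h(1-b)$. Clearing the denominator in
\eqref{eq:step} and multiplying by $h$ gives
\begin{equation}\label{eq:theta}
\theta^2+h^2KB^2P\leq\theta.
\end{equation}
Fix $\tau\in[t-1]$ and omit the superscript $(\tau)$. Given the past, only the
$\vn_k$ are random in \eqref{eq:recon}. They are independent with mean zero, and
$\E_\tau\{\norm{\vn_k}^2\}\leq P\norm{\vg_k}^2$ by \eqref{eq:Q} and
\eqref{eq:alpha}. All cross terms containing them vanish in expectation, so
\begin{align}
&\E_\tau\{\norm{\vg-h\gt}^2\}\nonumber\\
&\quad=\Big\lVert(1-h)\vg+h\sum_{k\in\Sil}\ve_k\Big\rVert^2
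+h^2\sum_{k\notin\Sil}\E_\tau\{\norm{\vn_k}^2\}\nonumber\\
&\quad\leq(1-\theta)^2\norm{\vg}^2+h^2KP\big(G^2+B^2\norm{\vg}^2\big)\nonumber\\
&\quad\leq(1-\theta)\norm{\vg}^2+h^2KG^2P.\label{eq:key}
\end{align}
The first inequality uses the triangle inequality with
Assumption~\ref{as:thr} and $(1-h)+hb=1-\theta$, and Assumption~\ref{as:dis} for
the noise. The second is \eqref{eq:theta}.

Now take $\vy=\vx\ts{\tau+1}$ in \eqref{eq:descent}, so that
$L(\vy-\vx)=-h\gt$. By \eqref{eq:key} and then \eqref{eq:pl},
\begin{align*}
\E_\tau\{f(\vx\ts{\tau+1})\}-f(\vx)
&\leq\frac{h^2KG^2P-\theta\norm{\vg}^2}{2L}\\
&\leq-\mu\gamma(1-b)\big(f(\vx)-f^*-F\big).
\end{align*}
Hence $D_\tau=\E\{f(\vx\ts{\tau})-f^*-F\}$ satisfies
$D_{\tau+1}\leq(1-\mu\gamma(1-b))D_\tau$. The factor is nonnegative because
$\mu\gamma\leq h\leq1$, so iterating gives \eqref{eq:main}.
\end{proof}

\begin{remark}[The Original Statement]
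Theorem~IV.3 of \cite{edin} is the bound \eqref{eq:main} for
$P=\max\{\bar\alpha-1,c^2\}$ and
\begin{equation}\label{eq:oldstep}
0<\gamma L\leq\frac{1-b}{KB^2P+(1+b)^2},
\end{equation}
where $c$ is the largest of the coefficients in
$\thr\ts{\tau}=c_k\ts{\tau}\norm{\vg_k\ts{\tau}}$. This $P$ is at least
$\bar\alpha-1$, and the right side of \eqref{eq:oldstep} is at most each entry
of the minimum in \eqref{eq:step}. Theorem~\ref{thm:main} therefore contains
that result in full.
\end{remark}

\begin{remark}[Step Size]
The moment approach uses the two estimates
$\langle\vg,\E_\tau\{\gt\}\rangle\geq(1-b)\norm{\vg}^2$ and
$\norm{\E_\tau\{\gt\}}\leq(1+b)\norm{\vg}$. The first is tight when the bias
points against the gradient, and the second when it points along it. Our proof
needs neither, so it does not pay for both cases at once. This is why $(1+b)^2$
in \eqref{eq:oldstep} becomes $(1-b)^2$ in \eqref{eq:step}.
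\end{remark}

\begin{remark}[Error Floor]
The coefficient $c$ is not needed because a withheld residual is determined by
the past and has no conditional variance. The same observation would sharpen
\cite[Lemma~IV.2]{edin}. For example, suppose that transmitted residuals are
exact ($\alpha=1$) and $b=1/2$. Taking $P=0$, we obtain linear convergence to
$f^*$ for every $0<\gamma\leq1/L$. The original statement requires
$\gamma\leq2/(9L)$ at best, and leaves a positive floor whenever $cG>0$.
\end{remark}

\section{Conclusions}

We have derived the convergence theorem of \cite{edin} from one mean square
estimate and two standard inequalities. Comparing each update with the exact
gradient step of step size $1/L$ removes the need for the first moment lemma,
the separate variance bound for agents that withhold their residuals, and the
general stochastic gradient theorem. The predictor enters the bound only through
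\eqref{eq:alpha}. The proof therefore covers any predictor that satisfies this
inequality and is determined by the current gradients and the past.

\appendix[Proof of the Standard Bounds]

Let $\vv=\vy-\vx$. The Lipschitz condition gives
\begin{align*}
&f(\vy)-f(\vx)-\langle\nabla f(\vx),\vv\rangle\\
&\quad=\int_0^1\langle\nabla f(\vx+u\vv)-\nabla f(\vx),\vv\rangle\,du
\leq\frac{L}{2}\norm{\vv}^2.
\end{align*}
Multiplying by $2L$ and completing the square yields \eqref{eq:descent}. By
strong convexity, the left side is at least $\frac{\mu}{2}\norm{\vv}^2$. Hence
$\mu\leq L$, and
\begin{equation*}
2\mu\big(f(\vy)-f(\vx)\big)
\geq\norm{\nabla f(\vx)+\mu\vv}^2-\norm{\nabla f(\vx)}^2.
\end{equation*}
In particular, $f$ is coercive and attains its minimum. Taking $\vy$ to be a
minimizer and discarding the first square gives \eqref{eq:pl}.

\end{document}
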